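\documentclass[journal, onecolumn, 12pt]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{mathrsfs}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\sig}{\boldsymbol{\sigma}}
\newcommand{\kap}{\boldsymbol{\kappa}}
\newcommand{\eh}{\widehat{\mathbf{e}}}
\newcommand{\dhat}{\widehat{\mathbf{d}}}
\newcommand{\dtil}{\widetilde{\mathbf{d}}}

\begin{document}

\title{A Short Stability Proof for Robust Cooperative Formation Control of Fixed-Wing UAVs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stability of the robust cooperative formation controller of Zhang and Liu is revisited in its original setting: double-integrator UAV models, an undirected communication graph, positive diagonal gains, and bounded disturbances with bounded derivatives. Their main theorem states that the closed loop is input-to-state stable with respect to the disturbance derivative, and that tuning can make the ultimate tracking errors arbitrarily small. The whole theorem is derived here from one energy inequality, which serves both the cooperative filter and the tracking loop. The proof uses no eigenvalues and invokes no stability theorem. It also gives explicit ultimate bounds whose coefficients do not depend on the graph. Finally, a vanishing disturbance derivative is shown to be sufficient for asymptotic tracking but, contrary to a companion theorem of Zhang and Liu, not necessary. The exact condition is given.
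\end{abstract}

\begin{IEEEkeywords}
Close formation flight, cooperative control, disturbance observer, input-to-state stability, energy method.
\end{IEEEkeywords}

\section{Introduction} \label{sec:intro}

An aircraft placed correctly in the wake of another needs less thrust than it does in solo flight. The saving is sensitive to position errors of about a tenth of a wing span \cite{ZhangJA}, and the wake that provides it also pushes the aircraft off its station. A close formation controller for unmanned aerial vehicles (UAVs) therefore needs a guarantee of accuracy under disturbances.

Zhang and Liu \cite{ZL} gave such a guarantee for a design that combines cooperative filters, a cooperative proportional-derivative law, and disturbance observers. A related design appears in \cite{ZLconf}. The observers are of the type introduced by Zhong and Rees \cite{Zhong} and used for synchronization by Zhu, Liu, and Li \cite{Zhu}. The main result, Theorem~2 of \cite{ZL}, asserts input-to-state stability (ISS) and ultimate tracking errors that can be made arbitrarily small.

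The proof in \cite{ZL}, which is the only one known to the present author, treats each part of the loop by a different method. The filter is handled by two lemmas on graph Laplacians and LaSalle's invariance principle. The observer bound is imported from \cite{Zhu}. For $n$ UAVs, the tracking loop is diagonalized into $3n$ modes and joined to the filter by a cascade theorem from \cite{Khalil}, after which ISS follows from a block triangular Hurwitz matrix. The ultimate bounds require a further splitting and a Lyapunov equation for each mode, and their smallness is argued from a transfer function. One could shorten this route by using only the general decay estimate for Hurwitz matrices. That still rests on spectral theory, and it leaves a constant whose dependence on the gains and on the graph is unspecified.

The theory of damped vibrations offers a more direct tool. Veseli\'c \cite{Veselic} estimates the decay of a second-order system by applying the ordinary mechanical energy to an exponentially weighted solution. Aloui and Haraux \cite{Aloui} obtain ultimate bounds for forced systems whose damping is bounded below by a constant and above by a multiple of the stiffness; see also \cite[Theorem~D]{Ghisi}. Lemma~\ref{lem:energy} below uses the energy of the first work under the hypothesis of the second. It is proved in full, and no novelty is claimed for it.

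This paper observes that, for the controller of \cite{ZL}, this hypothesis can be read off from the diagonal entries of the gains, whatever the undirected graph. The filter and the tracking loop are then two instances of the same inequality, and the main theorem follows by integrating exponentials. There are two contributions: 1) a short, self-contained proof of Theorems~1 and~2 of \cite{ZL} under their original assumptions, with explicit ultimate bounds and without using connectivity; 2) a correction of Theorem~3 of \cite{ZL}, whose necessity part is false as stated. The theorems below are numbered as in \cite{ZL}.

Section~\ref{sec:prelim} proves the energy inequality, and Section~\ref{sec:problem} states the problem. The filter is treated in Section~\ref{sec:filter} and the control law in Section~\ref{sec:control}. Section~\ref{sec:stability} contains the main theorem and the correction. Section~\ref{sec:example} evaluates the bounds, and Section~\ref{sec:conclusions} concludes.

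\section{Preliminaries} \label{sec:prelim}

The Euclidean norm is written $\nm{\cdot}$. For symmetric matrices, $\mb{X}\succeq\mb{Y}$ means that $\mb{X}-\mb{Y}$ is positive semi-definite. Differential equations are understood to hold almost everywhere. The letter $c$ denotes a positive constant that may change from line to line. It may depend on the graph and the design parameters, but not on time, initial states, or disturbances.

\begin{lemma} \label{lem:energy}
Let $\mb{K}$ and $\mb{D}$ be real symmetric matrices such that, for some $\alpha>0$,
\begin{equation}
\mb{D}\succeq 2\alpha\mb{I}, \qquad \mb{K}\succeq\alpha\mb{D}. \label{eq:cond}
\end{equation}
Then there is a norm $N$ on pairs of vectors $(\mb{x},\mb{y})$, with
\begin{equation}
\nm{\mb{x}}\leq N(\mb{x},\mb{y})/\alpha, \qquad \nm{\mb{y}}\leq\sqrt{2}\,N(\mb{x},\mb{y}), \label{eq:compare}
\end{equation}
such that every solution of $\ddot{\mb{x}}+\mb{D}\dot{\mb{x}}+\mb{K}\mb{x}=\mb{w}$ with locally integrable $\mb{w}$ satisfies
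\begin{equation}
N\big(\mb{x}(t),\dot{\mb{x}}(t)\big)\leq e^{-\alpha t}N\big(\mb{x}(0),\dot{\mb{x}}(0)\big)+\int_0^t e^{-\alpha(t-s)}\nm{\mb{w}(s)}\,ds. \label{eq:energy}
\end{equation}
\end{lemma}

\begin{proof}
Put $\mb{S}=\mb{K}-\alpha\mb{D}+\alpha^2\mb{I}$ and
\begin{equation*}
N(\mb{x},\mb{y})^2=\mb{x}^T\mb{S}\mb{x}+\nm{\mb{y}+\alpha\mb{x}}^2.
\end{equation*}
Since $\mb{S}\succeq\alpha^2\mb{I}$ and $\nm{\mb{y}}\leq\alpha\nm{\mb{x}}+\nm{\mb{y}+\alpha\mb{x}}$, this defines a norm satisfying (\ref{eq:compare}). When $\mb{w}=\mb{0}$, the variable $\mb{z}=\dot{\mb{x}}+\alpha\mb{x}$ turns the equation into
\begin{equation*}
\dot{\mb{x}}=\mb{z}-\alpha\mb{x}, \qquad \dot{\mb{z}}=-\mb{S}\mb{x}-(\mb{D}-\alpha\mb{I})\mb{z}.
\end{equation*}
The cross terms in the derivative of $N^2=\mb{x}^T\mb{S}\mb{x}+\mb{z}^T\mb{z}$ cancel, leaving
\begin{equation*}
\frac{1}{2}\frac{d}{dt}N^2=-\alpha\,\mb{x}^T\mb{S}\mb{x}-\mb{z}^T(\mb{D}-\alpha\mb{I})\mb{z}\leq-\alpha N^2.
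\end{equation*}
Thus the unforced flow $\Phi(t)$ multiplies $N$ by at most $e^{-\alpha t}$. A forcing term adds $\int_0^t\Phi(t-s)(\mb{0},\mb{w}(s))\,ds$ to the state, and $N(\mb{0},\mb{w})=\nm{\mb{w}}$. The triangle inequality now gives (\ref{eq:energy}).
\end{proof}

The UAVs communicate over a fixed undirected graph $\mathscr{G}$ with nodes $1,\ldots,n$, edge set $\mathscr{E}$, and Laplacian $\boldsymbol{\mathcal{L}}$. The graph need not be connected. Given positive definite diagonal $3\times3$ gains $\mb{K}_p$, $\mb{K}_v$, $\mb{C}_p$, $\mb{C}_v$, with diagonal entries indexed by $\rho\in\{x,y,z\}$, set
\begin{gather}
\mb{K}=\mb{I}_n\otimes\mb{K}_p+\boldsymbol{\mathcal{L}}\otimes\mb{C}_p, \qquad
\mb{D}=\mb{I}_n\otimes\mb{K}_v+\boldsymbol{\mathcal{L}}\otimes\mb{C}_v, \label{eq:KD}\\
\alpha=\min_{\rho}\ \min\left\{\frac{K_{v\rho}}{2},\ \frac{K_{p\rho}}{K_{v\rho}},\ \frac{C_{p\rho}}{C_{v\rho}}\right\}>0. \label{eq:alpha}
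\end{gather}

\begin{lemma} \label{lem:gains}
The symmetric matrices (\ref{eq:KD}) and the number (\ref{eq:alpha}) satisfy (\ref{eq:cond}).
\end{lemma}

\begin{proof}
By (\ref{eq:alpha}), both $\mb{D}-2\alpha\mb{I}$ and $\mb{K}-\alpha\mb{D}$ have the form $\mb{I}_n\otimes\mb{P}+\boldsymbol{\mathcal{L}}\otimes\mb{Q}$ with nonnegative diagonal $\mb{P}$ and $\mb{Q}$. The quadratic form of such a matrix is
\begin{equation*}
\sum_{i=1}^n\mb{x}_i^T\mb{P}\mb{x}_i+\sum_{\{i,j\}\in\mathscr{E}}(\mb{x}_i-\mb{x}_j)^T\mb{Q}(\mb{x}_i-\mb{x}_j)\geq0. \qedhere
\end{equation*}
\end{proof}

\section{Problem formulation} \label{sec:problem}

The stability theorems of \cite{ZL} concern the outer-loop model obtained by feedback linearization of the aircraft equations, with no input limits:
\begin{equation}
\dot{\mb{p}}=\mb{v}, \qquad \dot{\mb{v}}=\mb{u}+\mb{d}. \label{eq:plant}
\end{equation}
Here $\mb{p}$, $\mb{v}$, $\mb{u}$, $\mb{d}\in\mathbb{R}^{3n}$ stack the positions, velocities, control inputs, and disturbances of the $n$ UAVs. The desired positions are stacked in $\mb{r}$, and $\dot{\mb{r}}$ and $\ddot{\mb{r}}$ are known. As in \cite{ZL}, the disturbance is treated as an external signal whose bounds do not depend on the design parameters.

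\begin{assumption} \label{ass:d}
The disturbance $\mb{d}$ is bounded and Lipschitz on $[0,\infty)$. The essential supremum of $\nm{\dot{\mb{d}}}$ is denoted by $\delta$.
\end{assumption}

This covers the assumption of \cite{ZL} that $\mb{d}$ and its derivative are bounded. The two control objectives are those of \cite{ZL}. Upper limits are written in the second because the errors need not converge.

\begin{definition}
\emph{Asymptotic formation flight} means that $\mb{p}-\mb{r}\to\mb{0}$ and $\mb{v}-\dot{\mb{r}}\to\mb{0}$ as $t\to\infty$, from every initial state.
\end{definition}

\begin{definition}
\emph{Bounded formation flight} means that, from every initial state,
\begin{equation*}
\limsup_{t\to\infty}\nm{\mb{p}_i-\mb{r}_i}\leq\epsilon_p, \qquad \limsup_{t\to\infty}\nm{\mb{v}_i-\dot{\mb{r}}_i}\leq\epsilon_v \qquad (i=1,\ldots,n),
\end{equation*}
and that the design parameters can be chosen to bring $\epsilon_p$ and $\epsilon_v$ below any positive tolerance.
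\end{definition}

\section{Cooperative motion planning} \label{sec:filter}

The UAVs follow virtual leaders with positions $\widehat{\mb{r}}$ and velocities $\widehat{\mb{v}}$. Let $\widehat{\mb{K}}$, $\widehat{\mb{D}}$, and $\widehat{\alpha}$ be defined by (\ref{eq:KD}) and (\ref{eq:alpha}), with the positive definite diagonal filter gains $\kap_p$, $\kap_v$, $\mb{c}_p$, $\mb{c}_v$ in place of $\mb{K}_p$, $\mb{K}_v$, $\mb{C}_p$, $\mb{C}_v$. The filter error is $\eh=(\eh_p,\eh_v)=(\widehat{\mb{r}}-\mb{r},\,\widehat{\mb{v}}-\dot{\mb{r}})$.\footnote{In \cite{ZL}, the desired velocity in the filter error is written $\mb{v}_i$, and the leader states in the tracking error carry tildes. They are read here as $\dot{\mb{r}}_i$ and $(\widehat{\mb{r}}_i,\widehat{\mb{v}}_i)$, as the error equations (12) and (23) of that paper require.} In stacked form, the cooperative filter of \cite{ZL} is
\begin{equation}
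\dot{\widehat{\mb{r}}}=\widehat{\mb{v}}, \qquad \dot{\widehat{\mb{v}}}=\ddot{\mb{r}}-\sig, \qquad \sig=\widehat{\mb{K}}\eh_p+\widehat{\mb{D}}\eh_v. \label{eq:filter}
\end{equation}
Consequently $\eh_v=\dot{\eh}_p$ and
\begin{equation}
\ddot{\eh}_p+\widehat{\mb{D}}\dot{\eh}_p+\widehat{\mb{K}}\eh_p=\mb{0}. \label{eq:filtererr}
\end{equation}

\begin{theorem} \label{thm:filter}
Every solution of the filter (\ref{eq:filter}) satisfies $\nm{\eh(t)}\leq c\,e^{-\widehat{\alpha}t}\nm{\eh(0)}$ for $t\geq0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:gains}, Lemma~\ref{lem:energy} applies to (\ref{eq:filtererr}) with $\mb{w}=\mb{0}$. Its norm is equivalent to the Euclidean norm.
\end{proof}

\section{Robust cooperative formation control} \label{sec:control}

The control input of \cite{ZL} is $\mb{u}=\mb{u}_0-\dhat$, the difference of a baseline law and a disturbance estimate.

\subsection{Uncertainty and disturbance observer}

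Let $\mb{T}$ be the diagonal matrix of the $3n$ positive observer time constants, and let $\tau$ be the largest of them. The estimate is
\begin{equation}
\dhat(t)=\mb{T}^{-1}\left(\mb{v}(t)-\mb{v}(0)-\int_0^t\mb{u}_0(s)\,ds\right). \label{eq:observer}
\end{equation}
Differentiation and (\ref{eq:plant}) give $\mb{T}\dot{\dhat}=\mb{d}-\dhat$. The estimation error $\dtil=\dhat-\mb{d}$ therefore obeys
\begin{equation}
\dot{\dtil}=-\mb{T}^{-1}\dtil-\dot{\mb{d}}. \label{eq:obserr}
\end{equation}
The diagonal matrix $\exp(-t\mb{T}^{-1})$ has norm $e^{-t/\tau}$ for $t\geq0$, so variation of constants yields
\begin{equation}
\nm{\dtil(t)}\leq e^{-t/\tau}\nm{\dtil(0)}+\tau\delta. \label{eq:obsbound}
\end{equation}

\subsection{Baseline cooperative control}

With the tracking error $\mb{e}=(\mb{e}_p,\mb{e}_v)=(\mb{p}-\widehat{\mb{r}},\,\mb{v}-\widehat{\mb{v}})$ and the matrices (\ref{eq:KD}), the baseline law is
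\begin{equation}
\mb{u}_0=\ddot{\mb{r}}-\mb{K}\mb{e}_p-\mb{D}\mb{e}_v. \label{eq:baseline}
\end{equation}
Subtracting (\ref{eq:filter}) from (\ref{eq:plant}) gives $\mb{e}_v=\dot{\mb{e}}_p$ and
\begin{equation}
\ddot{\mb{e}}_p+\mb{D}\dot{\mb{e}}_p+\mb{K}\mb{e}_p=\sig-\dtil. \label{eq:trackerr}
\end{equation}
Equations (\ref{eq:filtererr}), (\ref{eq:obserr}), and (\ref{eq:trackerr}) form the \emph{closed-loop error system}, with state $\mb{e}_a=(\mb{e},\eh,\dtil)$ and input $\dot{\mb{d}}$.

\section{Stability analysis} \label{sec:stability}

Throughout this section, the plant (\ref{eq:plant}) is controlled by (\ref{eq:filter}), (\ref{eq:observer}), and (\ref{eq:baseline}). The undirected graph, the positive definite diagonal gains, and the positive time constants are arbitrary.

\begin{theorem} \label{thm:main}
Under Assumption~\ref{ass:d}, the closed-loop error system is input-to-state stable with respect to $\dot{\mb{d}}$. Specifically, with $\mu=\frac12\min\{\alpha,\widehat{\alpha},1/\tau\}$, every solution satisfies
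\begin{equation}
\nm{\mb{e}_a(t)}\leq c\,e^{-\mu t}\nm{\mb{e}_a(0)}+\left(\frac{1}{\alpha^2}+\frac{\sqrt2}{\alpha}+1\right)\tau\delta \qquad (t\geq0). \label{eq:iss}
\end{equation}
Moreover, bounded formation flight is achieved, with
\begin{equation}
\limsup_{t\to\infty}\nm{\mb{p}-\mb{r}}\leq\frac{\tau\delta}{\alpha^2}, \qquad
\limsup_{t\to\infty}\nm{\mb{v}-\dot{\mb{r}}}\leq\frac{\sqrt2\,\tau\delta}{\alpha}. \label{eq:ultimate}
\end{equation}
\end{theorem}

\begin{proof}
Since $\sig$ is linear in $\eh$, Theorem~\ref{thm:filter} and (\ref{eq:obsbound}) bound the forcing in (\ref{eq:trackerr}):
\begin{equation*}
\nm{\sig(s)-\dtil(s)}\leq c\,e^{-\mu s}\nm{\mb{e}_a(0)}+\tau\delta.
\end{equation*}
Insert this into (\ref{eq:energy}), which applies by Lemma~\ref{lem:gains}. As $\int_0^te^{-\alpha(t-s)}e^{-\mu s}ds\leq e^{-\mu t}/(\alpha-\mu)$ and $\int_0^te^{-\alpha(t-s)}ds\leq1/\alpha$, the result is
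\begin{equation}
N(\mb{e}(t))\leq c\,e^{-\mu t}\nm{\mb{e}_a(0)}+\tau\delta/\alpha. \label{eq:key}
\end{equation}
By (\ref{eq:compare}), this bounds $\mb{e}_p$ and $\mb{e}_v$. Adding the bounds on $\eh$ and $\dtil$ gives (\ref{eq:iss}). Since $\mb{p}-\mb{r}=\mb{e}_p+\eh_p$, $\mb{v}-\dot{\mb{r}}=\mb{e}_v+\eh_v$, and $\eh\to\mb{0}$, letting $t\to\infty$ in (\ref{eq:key}) gives (\ref{eq:ultimate}). The errors of each UAV are no larger than the stacked errors, and both bounds in (\ref{eq:ultimate}) tend to zero with the design parameter $\tau$.
\end{proof}

\begin{remark}
The bounds can also be made arbitrarily small through the gains, with the observer fixed. Multiplying $\mb{K}_v$, $\mb{C}_v$ by $k$ and $\mb{K}_p$, $\mb{C}_p$ by $k^2$ multiplies $\alpha$ by $k$. The position bound is then divided by $k^2$ and the velocity bound by $k$.
\end{remark}

\begin{remark}
The coefficients of $\delta$ in (\ref{eq:ultimate}) involve neither $\mathscr{G}$ nor $n$, although $\delta$ itself may grow with $n$. If $\nm{\dot{\mb{d}}_i}\leq\delta_0$ for every UAV, then $\delta\leq\sqrt{n}\,\delta_0$. The root-mean-square position error $\nm{\mb{p}-\mb{r}}/\sqrt{n}$ thus has upper limit at most $\tau\delta_0/\alpha^2$ in a formation of any size.
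\end{remark}

The proof of the main theorem is complete, and the rest of this section concerns asymptotic tracking. Theorem~3 of \cite{ZL} states that it occurs if and only if $\dot{\mb{d}}\to\mb{0}$. In fact only the moving averages of $\dot{\mb{d}}$ have to vanish. Criteria of this kind are known for forced stable linear equations; see Appleby and Lawless \cite[Theorem~5]{Appleby}. A direct proof for the present system follows.

\begin{theorem} \label{thm:asymp}
Under Assumption~\ref{ass:d}, asymptotic formation flight is achieved if and only if
\begin{equation}
\lim_{t\to\infty}\big(\mb{d}(t+h)-\mb{d}(t)\big)=\mb{0} \qquad \text{for every } h>0. \label{eq:incr}
\end{equation}
The condition $\dot{\mb{d}}\to\mb{0}$ is sufficient. It is necessary when $\dot{\mb{d}}$ is uniformly continuous, but not in general.
\end{theorem}

\begin{proof}
\emph{Necessity:} A uniformly continuous function $\mb{f}$ tends to zero if $\int_t^{t+h}\mb{f}\to\mb{0}$ for every $h>0$. Indeed, $h^{-1}\int_t^{t+h}\mb{f}$ converges to $\mb{f}(t)$ uniformly in $t$ as $h\to0$.

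Suppose that asymptotic formation flight is achieved. Then $\mb{e}\to\mb{0}$ and $\sig\to\mb{0}$ by Theorem~\ref{thm:filter}, so integrating (\ref{eq:trackerr}) over $[t,t+h]$ shows that $\int_t^{t+h}\dtil\to\mb{0}$. The function $\dtil$ is Lipschitz by (\ref{eq:obserr}) and (\ref{eq:obsbound}), and hence $\dtil\to\mb{0}$. Integrating (\ref{eq:obserr}) now gives
\begin{equation*}
\mb{d}(t+h)-\mb{d}(t)=\dtil(t)-\dtil(t+h)-\mb{T}^{-1}\int_t^{t+h}\dtil(s)\,ds\to\mb{0}.
\end{equation*}

\emph{Sufficiency:} Solving $\mb{T}\dot{\dhat}=\mb{d}-\dhat$ with $\dhat(0)=\mb{0}$ gives
\begin{equation*}
\dtil(t)=\int_0^t\mb{T}^{-1}e^{-s\mb{T}^{-1}}\big(\mb{d}(t-s)-\mb{d}(t)\big)\,ds-e^{-t\mb{T}^{-1}}\mb{d}(t).
\end{equation*}
Since $\mb{d}$ is bounded, (\ref{eq:incr}) and dominated convergence imply $\dtil\to\mb{0}$. The forcing in (\ref{eq:trackerr}) is therefore bounded and tends to zero, so $\mb{e}\to\mb{0}$ by (\ref{eq:energy}). Together with Theorem~\ref{thm:filter}, this is asymptotic formation flight.

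\emph{The condition on $\dot{\mb{d}}$:} Condition (\ref{eq:incr}) says that $\int_t^{t+h}\dot{\mb{d}}\to\mb{0}$ for every $h>0$. It follows from $\dot{\mb{d}}\to\mb{0}$, and the first paragraph of the proof gives the converse for uniformly continuous $\dot{\mb{d}}$. For a counterexample in general, let every component of $\mb{d}$ equal
\begin{equation*}
g(t)=\frac{\sin\big((1+t)^2\big)}{1+t}, \qquad\text{so that}\qquad
\dot g(t)=2\cos\big((1+t)^2\big)-\frac{\sin\big((1+t)^2\big)}{(1+t)^2}.
\end{equation*}
Assumption~\ref{ass:d} holds because $|g|\leq1$ and $|\dot g|\leq3$, and (\ref{eq:incr}) holds because $g\to0$. However, $\dot g$ does not tend to zero.
\end{proof}

\section{Numerical example} \label{sec:example}

The bounds can be evaluated by hand for the five-UAV design of \cite{ZL}. Its baseline gains are
\begin{equation*}
\mb{K}_p=\mathrm{diag}\{0.25,\,0.4,\,0.3\},\quad \mb{K}_v=\mathrm{diag}\{1.5,\,1.75,\,1.75\},\quad \mb{C}_p=0.15\,\mb{I}_3,\quad \mb{C}_v=0.55\,\mb{I}_3,
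\end{equation*}
and all its observer time constants are $0.2$~s. Formula (\ref{eq:alpha}) gives $\alpha=1/6$. In SI units, (\ref{eq:ultimate}) then bounds the ultimate position error by $7.2\,\delta$ and the ultimate velocity error by $1.7\,\delta$. The position bound is within a tenth of the $9.144$~m wing span whenever $\delta\leq0.127$~m/s$^3$. These worst-case figures hold for every undirected graph and are not claimed to be sharp.

\section{Conclusions} \label{sec:conclusions}

The cooperative filter and the tracking loop of Zhang and Liu are damped second-order systems of the same form. On any undirected graph, each contracts an explicit norm at a rate determined by its gains alone. This fact and a first-order estimate for the observer prove input-to-state stability and bounded formation flight for bounded disturbances with bounded derivatives. Within that class, asymptotic formation flight occurs exactly when the disturbance increments over every fixed time span tend to zero.

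\end{document}
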